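\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Shift}{\mathrm{Shift}}

\title{Exact tEFX Allocations of Indivisible Chores Exist\\ for Three Additive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of $m$ indivisible chores among three agents. An allocation is envy-free up to the transfer of any chore (tEFX) if an agent who envies another stops doing so once any single chore is moved from her bundle to the envied one. Whether tEFX allocations always exist for three agents with additive cost functions has been an open problem. We prove that they do, with no restriction on the costs or on the number of chores. It suffices that one cost function is additive, a second is monotone and responsive, and the third is monotone. Moreover, the three bundles can be formed without consulting the third agent, who then chooses first and envies nobody. An instance with six chores shows that this stronger statement fails for EFX, even with additive costs. When the first two cost functions are additive, the proof is an algorithm whose only expensive step is one knapsack problem. It runs in pseudo-polynomial time for integer costs, and with $O(\alpha m^3)$ operations if one of these two cost functions is $\alpha$-ratio-bounded. It also yields a fully polynomial approximation scheme in which only one agent's guarantee is relaxed.
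\end{abstract}

\section{Introduction}

\subsection{Background}

An allocation is envy-free if every agent likes her own bundle at least as much as any other \citep{Foley67}. With indivisible items this may be impossible, so one asks how small the envy can be made. Envy-freeness up to one item (EF1) tolerates envy that disappears when a suitable item is removed. It can always be achieved, both for goods \citep{LMMS04} and for chores \citep{BSV21}. However, EF1 measures envy against the largest item of a bundle, and that item may account for almost all of its value.

Envy-freeness up to any item (EFX), due to \citet{CKMPSW19}, measures envy against the smallest item instead. So does its relaxation tEFX, introduced for chores by \citet{YM22}, in which the item is handed to the other agent rather than discarded. For additive costs, EFX bounds an agent's envy by the cost of the cheapest chore she holds, and tEFX bounds it by twice that cost. Under either notion, an agent who holds a negligible chore may have only negligible envy. A multiplicative approximation of EFX gives no such guarantee.

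\subsection{EFX for Goods}

For goods, EFX allocations exist for two agents and for identical agents with monotone valuations \citep{PR20}. \citet{CGM20} proved existence for three additive agents. \citet{AACGMM25} found a shorter proof that allows two of the three valuations to be arbitrary monotone functions. Some assumption is needed, since EFX can fail for three agents with submodular valuations \citep{AMMMSSW26}.

\subsection{EFX and tEFX for Chores}

No counterpart of the three-agent theorem is known for chores. EFX can fail for three agents with superadditive costs \citep{CS24}, and for any number $n \ge 4$ of agents with additive costs \citep{HT26}. For three additive agents it is known only in special cases, for example when two agents order the chores in the same way \citep{KMS23}, when there are at most eight chores \citep{Zhang26a}, or when the cost matrix has rank at most two \citep{Zhang26b}. EFX can be approximated within a factor of two for three subadditive agents \citep{AADM24} and for any number of additive agents \citep{GM25}.

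The three-agent problem has remained open for tEFX as well. The following three results are the closest to ours.
\begin{itemize}
\item \citet{YM22} obtain a tEFX allocation when two of the cost functions are additive and 2-ratio-bounded, which means that no chore costs more than twice as much as another.
\item \citet{ACGMM23} allow arbitrary additive costs, and compute an allocation in which each agent \emph{either} satisfies the tEFX condition \emph{or} receives at most her proportional share. They point out that the existence of tEFX allocations is open even for three agents.
\item \citet{AADM24} obtain a tEFX allocation when one cost function is additive and 2-ratio-bounded and the other two are monotone. They ask whether tEFX allocations exist for three agents with additive or more general costs. This question is our starting point.
\end{itemize}

\subsection{Our Contribution}

\paragraph{tEFX Allocations.} We settle the question for additive costs: every instance with three additive agents has a tEFX allocation of all the chores. More generally, agent 1 must be additive, agent 2 monotone and \emph{responsive}, and agent 3 monotone (Theorem~\ref{thm:main}). Responsiveness only requires that replacing a chore by a lower-ranked one never makes a bundle more costly. This contains the existence result of \citet{YM22} and removes the proportionality alternative from that of \citet{ACGMM23}. It does not contain the result of \citet{AADM24}, whose ratio bound allows them to drop responsiveness.

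We in fact show that agents 1 and 2 can prepare three bundles so that, whichever one agent 3 takes, they can share the other two without violating tEFX (Theorem~\ref{thm:flexible}). Thus agent 3 can be \emph{secretive} in the sense of \citet{ABR19}. \citet{ACGMM23} describe such a partition as the natural three-agent analogue of cut-and-choose. We prove that it exists for tEFX under the assumptions above, and that it need not exist for EFX even with additive costs (Theorem~\ref{thm:counter}).

\paragraph{Computation.} Suppose that agents 1 and 2 are additive. We compute a tEFX allocation with $O(\alpha m^3)$ operations if one of them is $\alpha$-ratio-bounded, and in pseudo-polynomial time if one of them has integer costs. The ratio between costs therefore affects only the running time. With neither assumption, $O(m^3/\varepsilon)$ operations suffice if the tEFX condition of agent 2 alone is relaxed by a factor $1+\varepsilon$ (Theorem~\ref{thm:time}).

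\paragraph{Techniques.} Earlier proofs keep two bundles acceptable to one agent while moving chores into the third. Without a ratio bound, one such move can force a large rebalancing of the first two bundles, and the other agents may value the result very differently.

We move chores in the opposite direction. All chores start in one bundle. They leave it in decreasing order for agent 2, each joining the one of the other two bundles that she finds cheaper. For tEFX, agent 1 can then restore her balance by moving chores only \emph{out of} the bundle that has just grown. So, for agent 2, the cheaper of these two bundles rises by at most one chore per step. The remaining danger is that the shrinking bundle becomes attractive to agent 1. To prevent this we keep a \emph{core} inside it: among all sets that carry a third of agent 1's total cost, the cheapest one for agent 2. If the process runs until only the core is left, the optimality of the core lets us finish with at most one further rebalancing.

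Inserting chores in decreasing order into a cheapest bundle is a classical rule \citep{Graham69}, used for EFX by \citet{LLW22}. Moving a chore that witnesses a violation of tEFX is the basic step of \citet{YM22}. The new ingredients are the combination of one agent's insertion order with another agent's one-directional rebalancing, and the core.

\section{Preliminaries}

The chores form the set $[m]=\{1,\dots,m\}$, and the agents are $1$, $2$ and $3$. Agent $i$ has a cost function $C_i:2^{[m]}\to\mathbb{R}_{\ge 0}$. Throughout, cost functions are \emph{monotone}: $C_i(S)\le C_i(T)$ whenever $S\subseteq T$. We omit the braces around single chores. A \emph{partition} consists of three disjoint, possibly empty bundles whose union is $[m]$. An \emph{allocation} $(X_1,X_2,X_3)$ is a partition in which agent $i$ receives $X_i$. Ties and chores of cost zero are allowed.

\begin{definition}[Cost functions]
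A cost function $C$ is
\begin{itemize}
\item \emph{additive} if $C(S)=\sum_{c\in S}C(c)$ for all $S$;
\item \emph{$\alpha$-ratio-bounded} if $0<C(c)\le \alpha\, C(c')$ for all chores $c,c'$;
\item \emph{responsive} if there is a ranking (a linear order) of the chores such that $C(S\cup c)\le C(S\cup c')$ whenever $c$ is ranked below $c'$ and $S$ contains neither of them.
\end{itemize}
\end{definition}

Additive functions are responsive: rank the chores by cost. Other examples are nondecreasing functions of an additive function, and the total size of the $k$ largest chores of a bundle.

\begin{definition}[tEFX and EFX feasibility]
For disjoint bundles $X$ and $Y$, write $X\preceq_i Y$ if
\[
C_i(X\setminus c)\le C_i(Y\cup c)\qquad\text{for every }c\in X .
\]
A bundle $X$ of a partition is \emph{tEFX-feasible} for agent $i$ if $X\preceq_i Y$ for both other bundles $Y$. It is \emph{EFX-feasible} for agent $i$ if $C_i(X\setminus c)\le C_i(Y)$ for every $c\in X$ and both other bundles $Y$. An allocation is \emph{tEFX} (respectively \emph{EFX}) if every agent's bundle is tEFX-feasible (respectively EFX-feasible) for her.
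\end{definition}

The relation $\preceq_i$ is not transitive. We use the following two properties.

\begin{lemma}\label{lem:basic}
Let $X$ be disjoint from $Y$ and from $Y'$.
\begin{enumerate}[(a)]
\item If $C_i(X)\le C_i(Y)$, then $X\preceq_i Y$. In particular, a cheapest bundle of a partition for agent $i$ is tEFX-feasible for her.
\item If $C_i$ is additive, $X\preceq_i Y$ and $C_i(Y)\le C_i(Y')$, then $X\preceq_i Y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c\in X$. In (a), monotonicity gives $C_i(X\setminus c)\le C_i(X)\le C_i(Y)\le C_i(Y\cup c)$. In (b), we have $C_i(X\setminus c)\le C_i(Y)+C_i(c)\le C_i(Y')+C_i(c)=C_i(Y'\cup c)$.
\end{proof}

\paragraph{Flexible partitions.} Our goal is a partition from which agent 3 can choose freely.

\begin{definition}[Flexible partition]
A partition is \emph{tEFX-flexible} if its bundles can be named $P,Q,R$ so that $P$ and $Q$ are tEFX-feasible for agent 1, and $Q$ and $R$ are tEFX-feasible for agent 2. \emph{EFX-flexible} partitions are defined in the same way.
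\end{definition}

\begin{lemma}\label{lem:choose}
A partition is tEFX-flexible if and only if, whichever bundle agent 3 takes, the other two can be assigned to agents 1 and 2 so that each receives a bundle that is tEFX-feasible for her. The same holds for EFX.
\end{lemma}

\begin{proof}
Suppose that the partition is flexible. If agent 3 takes $P$, $Q$ or $R$, then agents 1 and 2 take $(Q,R)$, $(P,R)$ or $(P,Q)$, respectively.

Conversely, suppose that every choice of agent 3 can be completed. Then agents 1 and 2 each have at least two feasible bundles, and every bundle is feasible for one of them. Choose $R$ feasible for agent 2 so that both other bundles are feasible for agent 1: take the bundle that is infeasible for agent 1 if there is one, and any bundle feasible for agent 2 otherwise. Let $Q$ be a second bundle feasible for agent 2, and let $P$ be the last bundle.
\end{proof}

\paragraph{Shifting.} For disjoint bundles $X$ and $Y$, the procedure $\Shift_i(X,Y)$ repeats the following step as long as possible: choose $c\in X$ with $C_i(X\setminus c)>C_i(Y\cup c)$, and move $c$ from $X$ to $Y$. It returns the final pair.

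\begin{lemma}\label{lem:shift}
Let $(X',Y')=\Shift_i(X,Y)$. Then $X'\subseteq X$, $Y'=Y\cup(X\setminus X')$ and $X'\preceq_i Y'$. If at least one chore is moved, then $C_i(Y')<C_i(X')$.
\end{lemma}

\begin{proof}
Chores move in one direction only, so the procedure stops, and its stopping condition is $X'\preceq_i Y'$. The inequality $C_i(X')>C_i(Y')$ is exactly the condition under which the last chore was moved.
\end{proof}

\section{tEFX Existence for Three Agents}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
Let $C_1$ be additive, let $C_2$ be monotone and responsive, and let $C_3$ be monotone. Then there is a tEFX allocation in which agent 3 envies nobody. In particular, a tEFX allocation exists for any three agents with additive cost functions.
\end{theorem}

It follows from a statement about two agents.

\begin{theorem}\label{thm:flexible}
If $C_1$ is additive and $C_2$ is monotone and responsive, then a tEFX-flexible partition exists.
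\end{theorem}

Fix such $C_1$ and $C_2$, together with a ranking that witnesses the responsiveness of $C_2$.

\subsection{The Core and the Algorithm}

Call a set $S\subseteq[m]$ \emph{heavy} if $C_1(S)\ge C_1([m])/3$, and \emph{light} otherwise. Supersets of heavy sets are heavy. Since $C_1$ is additive, every partition has a heavy bundle. Define
\[
\beta=\min\{C_2(S): S\subseteq[m]\text{ is heavy}\}.
\]

\begin{definition}[Core]\label{def:core}
A \emph{core} is a heavy set $H$ such that every proper subset $S$ of $H$ is light and satisfies $C_2(S)\le\beta$.
\end{definition}

A core exists. Take a heavy set of $C_2$-cost $\beta$, and let $H$ be an inclusion-minimal heavy subset of it. The proper subsets of $H$ are light by minimality, and they cost agent 2 at most $\beta$ by monotonicity.

Algorithm~\ref{alg:main} maintains a partition $(K,L,Z)$ with $H\subseteq Z$. Each iteration of its loop removes one chore from $Z$, so there are at most $m$ iterations. We show that each of the three exits returns a tEFX-flexible partition.

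\begin{algorithm}[t]
\caption{Finding a tEFX-flexible partition}\label{alg:main}
\DontPrintSemicolon
\KwIn{additive $C_1$, monotone and responsive $C_2$ with its ranking, a core $H$}
\KwOut{a tEFX-flexible partition of $[m]$}
$K\gets\emptyset$, $L\gets\emptyset$, $Z\gets[m]$\;
\While{$Z\ne H$ \textnormal{and} $C_2(Z)>\min\{C_2(K),C_2(L)\}$}{
  exchange the names of $K$ and $L$ if necessary, so that $C_2(L)\le C_2(K)$\;
  $f\gets$ the highest-ranked chore of $Z\setminus H$\;
  $Z\gets Z\setminus f$\;
  $(L,K)\gets\Shift_1(L\cup f,\,K)$\;
}
\If{$C_2(Z)\le\min\{C_2(K),C_2(L)\}$}{
  \Return{$(K,L,Z)$}\tcp*{Exit 1}
}
\If{$H\preceq_2 K$ \textnormal{and} $H\preceq_2 L$}{
  \Return{$(K,L,H)$}\tcp*{Exit 2}
}
exchange the names of $K$ and $L$ if necessary, so that $H\not\preceq_2 L$\;
$(H',L')\gets\Shift_2(H,L)$\;
\Return{$(K,L',H')$}\tcp*{Exit 3}
\end{algorithm}

\subsection{Moving the Chores Outside the Core}

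The two lemmas of this subsection use only that $H$ is heavy. The first takes care of agent 1.

\begin{lemma}\label{lem:invariant}
Before the loop and after each iteration, $K$ and $L$ are tEFX-feasible for agent 1 in the partition $(K,L,Z)$.
\end{lemma}

\begin{proof}
We first show by induction that $K\preceq_1 L$ and $L\preceq_1 K$. This holds for two empty bundles, and it is unaffected by exchanging their names. Consider an iteration, and let $(L^+,K^+)=\Shift_1(L\cup f,K)$. Lemma~\ref{lem:shift} gives $L^+\preceq_1K^+$. If the shift moves a chore, then $C_1(K^+)<C_1(L^+)$, so $K^+\preceq_1L^+$ by Lemma~\ref{lem:basic}(a). Otherwise $K^+=K$ and $L^+=L\cup f$, and $K^+\preceq_1L^+$ follows from $K\preceq_1L$ and Lemma~\ref{lem:basic}(b).

It remains to compare $K$ and $L$ with $Z$. By symmetry, assume that $C_1(L)\le C_1(K)$. The bundle $Z$ contains $H$ and is therefore heavy, so
\[
C_1(L)\le\frac{C_1([m])-C_1(Z)}{2}\le\frac{C_1([m])}{3}\le C_1(Z).
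\]
Hence $L\preceq_1Z$ by Lemma~\ref{lem:basic}(a). Since $K\preceq_1L$, Lemma~\ref{lem:basic}(b) gives $K\preceq_1Z$.
\end{proof}

The second lemma says that when $Z$ first becomes a cheapest bundle for agent 2, she also accepts the bundle into which the last chore was inserted.

\begin{lemma}\label{lem:exit1}
A partition returned at Exit 1 is tEFX-flexible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:invariant}, $K$ and $L$ are tEFX-feasible for agent 1. The bundle $Z$ is cheapest for agent 2, and so it is tEFX-feasible for her. It suffices to show that $L$ is tEFX-feasible for agent 2, since we can then take $(P,Q,R)=(K,L,Z)$.

If the loop was never entered, then $L=\emptyset$ and there is nothing to prove. Otherwise, let $f$ be the chore chosen in the last iteration, and let $K^-$ and $L^-$ be the bundles named $K$ and $L$ when $f$ was chosen. The third bundle was then $Z\cup f$. The loop condition and the naming rule give
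\begin{equation}\label{eq:before}
C_2(L^-)<C_2(Z\cup f)\qquad\text{and}\qquad C_2(L^-)\le C_2(K^-).
\end{equation}
By Lemma~\ref{lem:shift}, we have $L\subseteq L^-\cup f$ and $K\supseteq K^-$. Every chore of $L^-$ was chosen in an earlier iteration, in which $f$ was also available. Hence every chore of $L^-$ is ranked above $f$.

Fix $c\in L$. We claim that
\begin{equation}\label{eq:responsive}
C_2(L\setminus c)\le C_2(L^-)\qquad\text{and}\qquad C_2(Z\cup f)\le C_2(Z\cup c).
\end{equation}
If $c=f$, then $L\setminus c\subseteq L^-$ and both inequalities are immediate. Otherwise $c\in L^-$, so $c$ is ranked above $f$. The second inequality then holds by responsiveness, because $Z$ contains neither chore. For the first, monotonicity and responsiveness give
\[
C_2(L\setminus c)\le C_2\big((L^-\setminus c)\cup f\big)\le C_2\big((L^-\setminus c)\cup c\big)=C_2(L^-).
\]
Combining \eqref{eq:before} and \eqref{eq:responsive}, we obtain
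\[
C_2(L\setminus c)<C_2(Z\cup c)\qquad\text{and}\qquad C_2(L\setminus c)\le C_2(K^-)\le C_2(K\cup c).
\]
Thus $L\preceq_2Z$ and $L\preceq_2K$.
\end{proof}

\subsection{Finishing When Only the Core Remains}

If the algorithm does not take Exit 1, then the loop has ended with
\begin{equation}\label{eq:end}
Z=H\qquad\text{and}\qquad \min\{C_2(K),C_2(L)\}<C_2(H).
\end{equation}

\begin{lemma}\label{lem:exit2}
A partition returned at Exit 2 is tEFX-flexible.
\end{lemma}

\begin{proof}
Let $Q$ be the one of $K$ and $L$ that is cheaper for agent 2, breaking ties arbitrarily, and let $P$ be the other. Both are tEFX-feasible for agent 1 by Lemma~\ref{lem:invariant}. By \eqref{eq:end}, $Q$ is a cheapest bundle for agent 2. The bundle $R=H$ is tEFX-feasible for agent 2 by the condition of the exit.
\end{proof}

At Exit 3, agent 2 moves chores out of the core without regard to agent 1. The choice of the core makes this safe.

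\begin{lemma}\label{lem:exit3}
A partition returned at Exit 3 is tEFX-flexible.
\end{lemma}

\begin{proof}
Since $H\not\preceq_2L$, the call $\Shift_2(H,L)$ moves at least one chore, so $H'$ is a proper subset of $H$. By Definition~\ref{def:core} and Lemma~\ref{lem:shift}, the bundle $H'$ is light and
\[
C_2(L')<C_2(H')\le\beta .
\]
Every heavy set costs agent 2 at least $\beta$, so $L'$ is light as well. The remaining bundle $K$ must therefore be heavy, and hence $C_2(K)\ge\beta$.

\emph{Agent 2.} We have $C_2(L')<C_2(H')\le C_2(K)$. By Lemma~\ref{lem:basic}(a), $L'$ is tEFX-feasible for agent 2 and $H'\preceq_2K$. By Lemma~\ref{lem:shift}, $H'\preceq_2L'$. Thus both $L'$ and $H'$ are tEFX-feasible for agent 2.

\emph{Agent 1.} Since $L'\supseteq L$, we have $C_1(L')\ge C_1(L)$. Since $H$ is heavy and $L'$ is light, we have $C_1(H)>C_1(L')$. The shift only redistributes $H\cup L$, so additivity gives
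\[
C_1(H')=C_1(L)+C_1(H)-C_1(L')>C_1(L).
\]
Both new bundles thus cost agent 1 at least $C_1(L)$. We know from Lemma~\ref{lem:invariant} that $K\preceq_1L$. By Lemma~\ref{lem:basic}(b), $K$ is tEFX-feasible for agent 1 in the partition $(K,L',H')$.

Let $Q$ be the one of $L'$ and $H'$ that is cheaper for agent 1, breaking ties arbitrarily, and let $R$ be the other. As $Q$ is light and $K$ is heavy, $Q$ is a cheapest bundle for agent 1, and so it is tEFX-feasible for her. With $P=K$, the partition is tEFX-flexible.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:flexible} and~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with any core. By Lemmas~\ref{lem:exit1}, \ref{lem:exit2} and~\ref{lem:exit3}, its output is tEFX-flexible. This proves Theorem~\ref{thm:flexible}. Now let agent 3 take a bundle that is cheapest for her. She envies nobody, and her bundle is tEFX-feasible by Lemma~\ref{lem:basic}(a). Lemma~\ref{lem:choose} assigns the other two bundles to agents 1 and 2.
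\end{proof}

For additive costs, tEFX implies envy-freeness up to any two chores (EF2X), as noted by \citet{ACGMM23}. This gives the following consequence.

\begin{corollary}
For three agents with additive cost functions and any designated agent, there is an allocation in which the designated agent envies nobody and $C_i(X_i\setminus\{c,c'\})\le C_i(X_j)$ for all agents $i\ne j$ and all distinct $c,c'\in X_i$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with the designated agent as agent 3. Assuming $C_i(c)\le C_i(c')$, we have $C_i(X_i\setminus\{c,c'\})\le C_i(X_i)-2C_i(c)\le C_i(X_j)$.
\end{proof}

\subsection{Counterexample to the Existence of EFX-Flexible Partitions}

In Theorem~\ref{thm:flexible}, transferring a chore cannot be replaced by removing it.

\begin{theorem}\label{thm:counter}
There are additive cost functions $C_1$ and $C_2$ on six chores that admit no EFX-flexible partition.
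\end{theorem}

\begin{proof}
Consider the following costs.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & $u$ & $c_1$ & $c_2$ & $c_3$ & $c_4$ & $v$\\ \hline
$C_1$ & 18 & 8 & 4 & 3 & 2 & 0\\ \hline
$C_2$ & 0 & 2 & 3 & 4 & 8 & 18\\ \hline
\end{tabular}
\end{center}
The instance is symmetric under exchanging the agents and reversing the columns. Suppose that $P,Q$ are EFX-feasible for agent 1 and $Q,R$ are EFX-feasible for agent 2.

Assume first that $\{u\}$ is a bundle. It costs agent 2 nothing, so no other bundle with two or more chores is EFX-feasible for her. She has two feasible bundles, so a second bundle $Y$ has at most one chore. The third bundle $W$ has at least four chores and must be EFX-feasible for agent 1. This fails if $Y=\{v\}$, because then $C_1(Y)=0$. Otherwise $v\in W$, and $C_1(W\setminus v)=17-C_1(Y)>C_1(Y)$ because $C_1(Y)\le 8$. Hence $\{u\}$ is not a bundle, and by symmetry neither is $\{v\}$.

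The bundle containing $u$ thus has another chore. After removing that chore it costs agent 1 at least $18$, while every other bundle costs her at most $17$. Therefore $u\in R$, and symmetrically $v\in P$. Each of $P$ and $R$ also contains one of $c_1,\dots,c_4$. Removing $u$ from $R$ and $v$ from $P$ gives
\begin{equation}\label{eq:counter}
C_2(R)\le C_2(Q)\qquad\text{and}\qquad C_1(P)\le C_1(Q).
\end{equation}
In particular $Q$ is not empty, so it has one or two chores.

\paragraph{Case 1, $Q=\{c_j\}$:} By symmetry, assume $j\le2$. The first inequality of \eqref{eq:counter} forces $j=2$ and $R=\{u,c_1\}$. Then $P=\{c_3,c_4,v\}$ and $C_1(P)=5>4=C_1(Q)$, a contradiction.

\paragraph{Case 2, $|Q|=2$:} Write $R=\{u,c_r\}$ and $P=\{c_p,v\}$. As $Q$ is EFX-feasible for agent 2, each of its chores costs her at most $C_2(R)=C_2(c_r)$. So $r$ is larger than both indices in $Q$. Symmetrically, $p$ is smaller than both. Thus $Q=\{c_2,c_3\}$ and $r=4$, and $C_2(R)=8>7=C_2(Q)$ contradicts \eqref{eq:counter}.
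\end{proof}

There are finitely many partitions, and every violation of EFX is a strict inequality. The example therefore survives when the two zeros are replaced by a small enough positive number. It does not rule out EFX allocations for three additive agents. It shows that their bundles cannot always be formed from two of the cost functions alone.

\section{Computing tEFX Allocations for Additive and $\alpha$-ratio-bounded Cost Functions}

In this section $C_1$ and $C_2$ are both additive, so their roles can be exchanged. We count arithmetic operations, including comparisons and rounding. Agent 3 is only asked to choose one of three bundles.

\begin{theorem}\label{thm:time}
Let $C_1$ and $C_2$ be additive and let $C_3$ be monotone.
\begin{enumerate}[(a)]
\item If $C_2$ is $\alpha$-ratio-bounded, a tEFX allocation can be computed with $O(\alpha m^3)$ operations.
\item If $C_2$ is integer-valued, a tEFX allocation can be computed with $O(m^3+m\,C_2([m]))$ operations.
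\item For every $\varepsilon\in(0,1]$, one can compute with $O(m^3/\varepsilon)$ operations an allocation in which agents 1 and 3 have tEFX-feasible bundles and
\[
C_2(X_2\setminus c)\le(1+\varepsilon)\,C_2(X_j\cup c)\qquad\text{for all }c\in X_2\text{ and }j\in\{1,3\}.
\]
\end{enumerate}
In each case agent 3 envies nobody.
\end{theorem}

Given $H$, Algorithm~\ref{alg:main} makes at most $m+1$ shifts. Each shift moves at most $m$ chores, and each move is found with $O(m)$ operations. So the algorithm takes $O(m^3)$ operations, and it remains to find $H$. Computing $\beta$ is a minimum knapsack problem, to which we apply the standard method of rounding and dynamic programming \citep{IK75}.

\begin{lemma}\label{lem:knapsack}
Given $\delta>0$ and $U\ge\beta$, an inclusion-minimal heavy set $H$ with $C_2(H)\le\beta+m\delta$ can be computed with $O(m(1+U/\delta))$ operations. If every $C_2(c)$ is an integer multiple of $\delta$, then $C_2(H)=\beta$.
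\end{lemma}

\begin{proof}
Give each chore $c$ the weight $w(c)=\lfloor C_2(c)/\delta\rfloor$. For $0\le j\le m$ and integers $0\le t\le U/\delta$, let $D(j,t)$ be the largest $C_1$-cost of a subset of the first $j$ chores with total weight at most $t$. Then $D(0,t)=0$ and
\[
D(j,t)=\max\{D(j-1,t),\;D(j-1,t-w(j))+C_1(j)\},
\]
where the second term is omitted if $w(j)>t$. Some heavy set has weight at most $\beta/\delta$. Hence the least $t$ with $D(m,t)\ge C_1([m])/3$ exists and is at most $\beta/\delta$. Backtracking yields a heavy set $S$ with $w(S)\le\beta/\delta$, and so $C_2(S)\le\delta\,w(S)+m\delta\le\beta+m\delta$. If all costs are multiples of $\delta$, then $C_2(S)=\delta\,w(S)\le\beta$.

Finally, scan $S$ once and delete each chore whose removal leaves the current set heavy. A chore that cannot be deleted at its turn cannot be deleted later. The result $H$ is thus an inclusion-minimal heavy set, and $\beta\le C_2(H)\le C_2(S)$.
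\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
(a) Let $\mu=\min_cC_2(c)>0$. Apply Lemma~\ref{lem:knapsack} with $\delta=\mu/m$ and $U=C_2([m])\le\alpha m\mu$. This takes $O(\alpha m^3)$ operations and gives $C_2(H)\le\beta+\mu$. Every proper subset of $H$ is light and costs agent 2 at most $C_2(H)-\mu\le\beta$. So $H$ is a core, and we proceed as in Section~\ref{sec:main}.

(b) Apply Lemma~\ref{lem:knapsack} with $\delta=1$ and $U=C_2([m])$. Then $C_2(H)=\beta$, so $H$ is again a core.

(c) Sort the chores by nondecreasing $C_2$-cost, and take the shortest heavy prefix. Let $\gamma$ be the largest $C_2$-cost of a chore in it, with $\gamma=0$ if it is empty. If $\gamma=0$, any inclusion-minimal heavy subset of the prefix is a core, and we obtain an exact tEFX allocation. Otherwise, the chores of cost less than $\gamma$ form a light set, so $\gamma\le\beta\le m\gamma$. Lemma~\ref{lem:knapsack} with $\delta=\varepsilon\gamma/m$ and $U=m\gamma$ then uses $O(m^3/\varepsilon)$ operations and returns an inclusion-minimal heavy set $H$ with $C_2(H)\le(1+\varepsilon)\beta$.

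Run Algorithm~\ref{alg:main} with this $H$, replacing $C_2(Y\cup c)$ by $(1+\varepsilon)C_2(Y\cup c)$ in the definitions of $\preceq_2$ and $\Shift_2$. We check that the output is flexible when feasibility for agent 2 is relaxed in the same way. The loop is unchanged and $H$ is heavy, so Lemmas~\ref{lem:invariant} and~\ref{lem:exit1} still apply. The proof of Lemma~\ref{lem:exit2} also holds as written. At Exit 3, the bundle $H'$ is a proper subset of $H$ and hence light. The last move of the shift gives
\[
(1+\varepsilon)\,C_2(L')<C_2(H')\le C_2(H)\le(1+\varepsilon)\beta .
\]
So $C_2(L')<\beta$, which makes $L'$ light and $K$ heavy. In particular $C_2(K)\ge\beta$. It follows that $L'$ is cheapest for agent 2 and that $C_2(H')\le(1+\varepsilon)C_2(K)$. Together with the stopping condition of the shift, this shows that $L'$ and $H'$ are feasible for agent 2 in the relaxed sense. The argument for agent 1 in Lemma~\ref{lem:exit3} needs only Lemma~\ref{lem:invariant} and that $H,K$ are heavy and $H',L'$ are light, so it applies unchanged. Agent 3 now chooses a cheapest bundle, and the other two are assigned as in Lemma~\ref{lem:choose}.
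\end{proof}

\section{Conclusion and Future Work}

We proved that three agents with additive cost functions always have a tEFX allocation of chores, and that any one of them can be made envy-free. The proof needs additivity for one agent, responsiveness for a second, and monotonicity for all three.

Several questions remain. We do not settle the existence of EFX allocations for three additive agents, and Theorem~\ref{thm:counter} shows that a positive answer must use all three cost functions to form the bundles. We also do not know whether tEFX allocations exist for four or more additive agents. The four-agent counterexample to EFX of \citet{HT26} does not decide this, since it has a tEFX allocation: one agent of each type takes all the chores that are small for her, and the other two agents take one and two of the large chores. Finally, it is open whether responsiveness can be dropped from Theorem~\ref{thm:main}, and whether the knapsack step can be avoided to give an exact polynomial-time algorithm for arbitrary additive costs.

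\begin{thebibliography}{99}

\bibitem[Afshinmehr et~al.(2024)]{AADM24}
Afshinmehr, M., Ansaripour, M., Danaei, A., and Mehlhorn, K. (2024).
Approximate EFX and exact tEFX allocations for indivisible chores: Improved algorithms. arXiv:2410.18655.

\bibitem[Akrami et~al.(2025)]{AACGMM25}
Akrami, H., Alon, N., Chaudhury, B.~R., Garg, J., Mehlhorn, K., and Mehta, R. (2025).
EFX: A simpler approach and an (almost) optimal guarantee via rainbow cycle number. \emph{Operations Research}, 73(2).

\bibitem[Akrami et~al.(2023)]{ACGMM23}
Akrami, H., Chaudhury, B.~R., Garg, J., Mehlhorn, K., and Mehta, R. (2023).
Fair and efficient allocation of indivisible chores with surplus. In \emph{IJCAI}. arXiv:2305.04788.

\bibitem[Akrami et~al.(2026)]{AMMMSSW26}
Akrami, H., Mackenzie, S., Mayorov, A., Mehlhorn, K., Srinivas, S., Suzuki, M., and Weidenbach, C. (2026).
EFX need not exist. arXiv:2604.18216.

\bibitem[Arunachaleswaran et~al.(2019)]{ABR19}
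Arunachaleswaran, E.~R., Barman, S., and Rathi, N. (2019).
Fair division with a secretive agent. In \emph{AAAI}.

\bibitem[Bhaskar et~al.(2021)]{BSV21}
Bhaskar, U., Sricharan, A.~R., and Vaish, R. (2021).
On approximate envy-freeness for indivisible chores and mixed resources. In \emph{APPROX/RANDOM}.

\bibitem[Caragiannis et~al.(2019)]{CKMPSW19}
Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.~D., Shah, N., and Wang, J. (2019).
The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3).

\bibitem[Chaudhury et~al.(2020)]{CGM20}
Chaudhury, B.~R., Garg, J., and Mehlhorn, K. (2020).
EFX exists for three agents. In \emph{EC}.

\bibitem[Christoforidis and Santorinaios(2024)]{CS24}
Christoforidis, V. and Santorinaios, C. (2024).
On the pursuit of EFX for chores: Non-existence and approximations. In \emph{IJCAI}, pages 2713--2721.

\bibitem[Foley(1967)]{Foley67}
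Foley, D.~K. (1967).
Resource allocation and the public sector. \emph{Yale Economic Essays}, 7.

\bibitem[Garg and Murhekar(2025)]{GM25}
Garg, J. and Murhekar, A. (2025).
Existence of 2-EFX allocations of chores. arXiv:2507.19461.

\bibitem[Graham(1969)]{Graham69}
Graham, R.~L. (1969).
Bounds on multiprocessing timing anomalies. \emph{SIAM Journal on Applied Mathematics}, 17(2).

\bibitem[He and Tao(2026)]{HT26}
He, W. and Tao, B. (2026).
EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872.

\bibitem[Ibarra and Kim(1975)]{IK75}
Ibarra, O.~H. and Kim, C.~E. (1975).
Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM}, 22(4).

\bibitem[Kobayashi et~al.(2023)]{KMS23}
Kobayashi, Y., Mahara, R., and Sakamoto, S. (2023).
EFX allocations for indivisible chores: Matching-based approach. arXiv:2305.04168.

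\bibitem[Li et~al.(2022)]{LLW22}
Li, B., Li, Y., and Wu, X. (2022).
Almost (weighted) proportional allocations for indivisible chores. In \emph{The Web Conference}.

\bibitem[Lipton et~al.(2004)]{LMMS04}
Lipton, R.~J., Markakis, E., Mossel, E., and Saberi, A. (2004).
On approximately fair allocations of indivisible goods. In \emph{EC}.

\bibitem[Plaut and Roughgarden(2020)]{PR20}
Plaut, B. and Roughgarden, T. (2020).
Almost envy-freeness with general valuations. \emph{SIAM Journal on Discrete Mathematics}, 34(2).

\bibitem[Yin and Mehta(2022)]{YM22}
Yin, L. and Mehta, R. (2022).
On the envy-free allocation of chores. arXiv:2211.15836.

\bibitem[Zhang(2026a)]{Zhang26a}
Zhang, X. (2026a).
EFX allocations for three agents and seven or eight chores. arXiv:2609.10585.

\bibitem[Zhang(2026b)]{Zhang26b}
Zhang, X. (2026b).
EFX allocations of chores for three agents with cost matrices of rank at most two. arXiv:2612.30700.

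\end{thebibliography}
\end{document}
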